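\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\PP}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the asymptotic normality of finite population $L$-statistics\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We give a short proof of two theorems of \v Ciginas on the asymptotic normality of $L$-statistics under sampling without replacement. One concerns smooth weight functions and the other trimmed means. Both follow from a single bound for the error of the linear approximation, obtained by exchanging one unit of the sample. In the first theorem, the H\"older condition of order greater than $1/2$ is relaxed to uniform continuity.
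\end{abstract}

\medskip

\noindent\textbf{MSC classes:} 62E20

\section{Introduction and results}\label{s:1}

For independent observations, central limit theorems for linear combinations of order statistics ($L$-statistics) are classical; see Chernoff \emph{et al.}\ \cite{CGJ} and Stigler \cite{S73,S74}. For samples drawn without replacement, the sample mean was treated by Erd\H{o}s and R\'enyi \cite{ER} and H\'ajek \cite{Ha}, and general symmetric statistics by Bloznelis and G\"otze \cite{BG}. Shao \cite{Sh} studied $L$-statistics in complex surveys. \v Ciginas \cite{C} proved two limit theorems for $L$-statistics of a simple random sample from a population with bounded second moment. The purpose of this note is to simplify their proofs.

Consider a population with values $x_1\le\dots\le x_N$, ties being allowed. Let $(I_1,\dots,I_N)$ be a uniform random permutation of the labels $1,\dots,N$, and put $X_k=x_{I_k}$. For $1\le n<N$, the sample is $X_1,\dots,X_n$, and its order statistics are $X_{1:n}\le\dots\le X_{n:n}$. Given real weights $c_1,\dots,c_n$, write
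\begin{equation*}
L_n=\frac1n\sum_{j=1}^n c_jX_{j:n},\qquad S_n=n^{1/2}(L_n-\E L_n),\qquad \tilde\sigma_n^2=\Var S_n .
\end{equation*}
We also use the notation
\begin{equation*}
\sigma^2=\Var X_1,\qquad p=\frac nN,\qquad q=1-p,\qquad \tau^2=Npq,\qquad \kappa=\frac{N-n}{N-1}\le 1 .
\end{equation*}
All limits are taken along a sequence of populations and sample sizes for which $n_*=\min\{n,N-n\}\to\infty$. The index of the sequence is omitted, and constants do not depend on it.

As in \cite{BG,C}, split $S_n$ into its linear part and a remainder:
\begin{equation}\label{split}
S_n=U_1+R_1,\qquad U_1=\sum_{i=1}^n g_1(X_i),\qquad g_1(x_k)=\kappa^{-1}\E(S_n\mid I_1=k).
\end{equation}
We use \eqref{split} only as the definition of the centered variables $U_1$ and $R_1$. Put $\sigma_1^2=\E g_1^2(X_1)$. The Erd\H{o}s--R\'enyi theorem \cite{ER,Ha} says that the sum $U_1/(\tau\sigma_1)$ is asymptotically standard normal provided that $n_*\to\infty$ and
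\begin{equation}\label{lind}
\sigma_1^{-2}\E g_1^2(X_1)\,\I\{|g_1(X_1)|>\varepsilon\tau\sigma_1\}\to0
\quad\text{for every }\varepsilon>0 .
\end{equation}

The first result is for weights $c_j=J(j/(n+1))$ generated by a fixed function $J\colon(0,1)\to\mathbb R$.

\begin{thm}\label{t:1}
Let $n_*\to\infty$, and let $\tilde\sigma_n\ge b_1$ and $\E X_1^2\le b_2$ for some constants $b_1,b_2>0$. If $J$ is uniformly continuous on $(0,1)$ and \eqref{lind} holds, then $S_n/\tilde\sigma_n$ converges in distribution to the standard normal law.
\end{thm}

\noindent This contains Theorem 1 of \cite{C}, where $J$ is required to be H\"older continuous of order greater than $1/2$ and the other hypotheses are the same.

The second result is Theorem 2 of \cite{C}. Fix $0<t_1<t_2<1$ and put $s=\lfloor t_1n\rfloor$, $t=\lfloor t_2n\rfloor$. The trimmed mean is the $L$-statistic $(t-s)^{-1}\sum_{j=s+1}^{t}X_{j:n}$. Its weights have jumps, and regularity is asked of the population instead: for some constants $C>0$ and $1/2<\delta\le1$,
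\begin{equation}\label{smooth}
x_m-x_l\le CN^{-\delta}(m-l),\qquad 1\le l<m\le N .
\end{equation}

\begin{thm}\label{t:2}
Let $L_n$ be the trimmed mean. Let $n_*\to\infty$, and let $\tilde\sigma_n\ge b_1$ and $\E X_1^2\le b_2$ for some constants $b_1,b_2>0$. If \eqref{smooth} holds and $q^{-1}n^{1/2}N^{\delta-1}\to\infty$, then $S_n/\tilde\sigma_n$ converges in distribution to the standard normal law.
\end{thm}

In both theorems the main task is to show that $\E R_1^2\to0$. The proof in \cite{C} rests on the orthogonal decomposition of \cite{BG}, which bounds $\E R_1^2$ through second differences of $S_n$. These are expressed by a lemma of \cite{CE} and then estimated, separately for each theorem, from the joint laws of ranks and order statistics.

Our argument needs only first differences. When one given unit of the sample is exchanged for another, the change in $U_1$ is exactly the mean change in $S_n$. Hence $\E R_1^2$ is controlled by the \emph{variance} of the change in $S_n$. That change is a sum of population spacings, each multiplied by one weight with a hypergeometric index. So it is enough to know that a hypergeometric variable stays close to its mean.

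The ingredients have the following sources. Inequality \eqref{ES} below is the known finite population form of the Efron--Stein inequality \cite{EfS}, equivalent to the spectral gap bound for the Bernoulli--Laplace model \cite{DS}. We prove it by the usual induction on one coordinate, cf.\ Lee and Yau \cite{LY}. In \cite{C} it is quoted from work of \v Ciginas and Pumputis and serves only to bound $\tilde\sigma_n$. Estimating a linearization error through its first differences is a familiar device for independent observations; see, e.g., Chen and Shao \cite{CS} and Su \cite{Su}. Identity \eqref{swap} is the first-order case of \cite[Lemma 2]{CE}, rewritten with the spacings of the population in place of those of the sample, and the same hypergeometric law appears in the formula for $g_1$ in \cite[Theorem 2]{CE}. What is added here is their combination into the bound \eqref{main}.

None of these results is assumed below. We use only the Erd\H{o}s--R\'enyi theorem, whose short proof is recalled at the end, and, for Theorem~\ref{t:2}, Hoeffding's bound for hypergeometric tails.

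\section{Proofs}\label{s:2}

We shall use two elementary formulas. For a real function $f$ of the labels and $0\le k\le N$,
\begin{equation}\label{elem}
\Var f(I_1)=\frac1{N^2}\sum_{l<m}\bigl(f(m)-f(l)\bigr)^2,\qquad
\Var\sum_{i=1}^k f(I_i)=k\,\frac{N-k}{N-1}\Var f(I_1).
\end{equation}
A symmetric statistic $T$ is regarded as a function of the set $\{I_1,\dots,I_n\}$. For fixed labels $l<m$, let $B$ be a uniform random $(n-1)$-element subset of the other $N-2$ labels, and define
\begin{equation*}
D_{lm}T=T(B\cup\{m\})-T(B\cup\{l\}).
\end{equation*}

\begin{lem}\label{l:1}
Let $T$ be a symmetric statistic and $h(k)=\E(T\mid I_1=k)$. Then
\begin{gather}
h(m)-h(l)=\kappa\E D_{lm}T,\qquad l<m,\label{mean}\\
\Var T\le\frac{n\kappa}{N^2}\sum_{l<m}\E(D_{lm}T)^2.\label{ES}
\end{gather}
\end{lem}

\begin{proof}
The number $h(k)$ is the average of $T$ over the $\binom{N-1}{n-1}$ samples containing $k$. In $h(m)-h(l)$ the samples containing both labels cancel. This gives \eqref{mean}, because $\binom{N-2}{n-1}\big/\binom{N-1}{n-1}=\kappa$.

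Inequality \eqref{ES} states that $\Var T\le\frac{n(N-n)}{2N}\,d$, where
\begin{equation*}
d=\binom N2^{-1}\sum_{l<m}\E(D_{lm}T)^2
=\E\bigl(T(\{I_1,\dots,I_n\})-T(\{I_1,\dots,I_{n-1},I_{n+1}\})\bigr)^2 .
\end{equation*}
We prove it by induction on $n$, for all $N>n$. We have
\begin{equation*}
\Var h(I_1)\le\frac{(N-n)^2}{2N(N-1)}\,d,\qquad
\E\Var(T\mid I_1)\le\frac{(n-1)(N-n)}{2(N-1)}\,d .
\end{equation*}
The first bound follows from \eqref{elem}, \eqref{mean} and Jensen's inequality. The second is trivial for $n=1$. For $n\ge2$ it is the induction hypothesis, applied given $I_1$ to the sample $I_2,\dots,I_n$ from the remaining $N-1$ labels and then averaged over $I_1$. The left sides add up to $\Var T$, and the right sides to $\frac{n(N-n)}{2N}\,d$.
\end{proof}

For $1\le i<N$, let $H_i$ denote the number of marked items in $n-1$ draws without replacement from $N-2$ items, $i-1$ of which are marked. Put
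\begin{equation*}
v_i=(\Var c_{H_i+1})^{1/2},\qquad \Delta_i=x_{i+1}-x_i\ge0 .
\end{equation*}

\begin{lem}\label{l:2}
For every population and all weights $c_1,\dots,c_n$,
\begin{equation}\label{main}
\E R_1^2\le\frac{\kappa}{N^2}\sum_{l<m}\Bigl(\sum_{i=l}^{m-1}v_i\Delta_i\Bigr)^2 .
\end{equation}
\end{lem}

\begin{proof}
By telescoping,
\begin{equation*}
X_{j:n}=x_N-\sum_{i=1}^{N-1}\Delta_i\,\I\{\text{at least $j$ sampled labels are $\le i$}\}.
\end{equation*}
Fix $l<m$. The samples $B\cup\{m\}$ and $B\cup\{l\}$ contain equally many labels $\le i$ unless $l\le i<m$. For such $i$, exactly $i-1$ of the $N-2$ labels available to $B$ are $\le i$, so we may take $H_i=|B\cap\{1,\dots,i\}|$. The two samples then contain $H_i$ and $H_i+1$ labels $\le i$, respectively, and only the indicator with $j=H_i+1$ differs between them. Therefore
\begin{equation}\label{swap}
D_{lm}S_n=n^{-1/2}\sum_{i=l}^{m-1}c_{H_i+1}\Delta_i .
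\end{equation}
On the other hand, \eqref{split} and \eqref{mean} give
\begin{equation}\label{incr}
D_{lm}U_1=g_1(x_m)-g_1(x_l)=\E D_{lm}S_n .
\end{equation}
Subtracting, and using the triangle inequality in $L^2$, we get
\begin{equation*}
\E(D_{lm}R_1)^2=\Var D_{lm}S_n\le\frac1n\Bigl(\sum_{i=l}^{m-1}v_i\Delta_i\Bigr)^2 .
\end{equation*}
Now apply \eqref{ES} to $T=R_1$.
\end{proof}

\noindent Since $g_1(X_1)$ is centered, \eqref{swap} and \eqref{incr} also show that
\begin{equation*}
g_1(x_k)=-n^{-1/2}\sum_{i=1}^{N-1}\Bigl(\I\{i\ge k\}-\frac iN\Bigr)\Delta_i\E c_{H_i+1},
\end{equation*}
which is the explicit form of $g_1$ used in \cite{C}.

\begin{proof}[Proof of Theorem \ref{t:1}]
Since $\sum_{i=l}^{m-1}\Delta_i=x_m-x_l$, Lemma \ref{l:2} and \eqref{elem} yield
\begin{equation}\label{maxv}
\E R_1^2\le\sigma^2\max_i v_i^2 .
\end{equation}
Here $\sigma^2\le b_2$ and $v_i^2=\Var J(Z_i)$, where $Z_i=(H_i+1)/(n+1)\in(0,1)$. The hypergeometric variance is at most $(n-1)/4$, so $\Var Z_i\le1/(4n)$. Being uniformly continuous, $J$ is bounded. Let $\omega$ be its modulus of continuity. By Chebyshev's inequality, for every $\eta>0$,
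\begin{equation*}
v_i^2\le\E\bigl(J(Z_i)-J(\E Z_i)\bigr)^2\le\omega(\eta)^2+\frac{\sup J^2}{n\eta^2}.
\end{equation*}
Taking $\eta=n^{-1/4}$, we obtain $\E R_1^2\to0$.

The standard deviations of $S_n$ and $U_1$ differ by at most $(\E R_1^2)^{1/2}$, and $\Var U_1=\tau^2\sigma_1^2N/(N-1)$ by \eqref{elem}. As $\tilde\sigma_n\ge b_1$, it follows that
\begin{equation}\label{equiv}
\tau\sigma_1/\tilde\sigma_n\to1\qquad\text{and}\qquad R_1/\tilde\sigma_n\to0\ \text{ in probability}.
\end{equation}
The Erd\H{o}s--R\'enyi theorem and Slutsky's lemma complete the proof.
\end{proof}

\noindent If $|J(u)-J(w)|\le K|u-w|^\alpha$ with $0<\alpha\le1$, then Jensen's inequality in place of Chebyshev's turns \eqref{maxv} into $\E R_1^2\le K^2\sigma^2(4n)^{-\alpha}$. The corresponding bound in \cite{C} is $24K^2\sigma^2n^{1-2\alpha}$, which explains the restriction $\alpha>1/2$ there.

\begin{proof}[Proof of Theorem \ref{t:2}]
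The weights are $c_j=a\,\I\{s<j\le t\}$, where $a=n/(t-s)=O(1)$. By \eqref{swap}, $|D_{lm}S_n|\le an^{-1/2}(x_m-x_l)$. Insert this into \eqref{ES} and into \eqref{incr}. With $\rho=n^{-1/2}N^{1-\delta}$, and since $g_1(X_1)$ is centered, we get
\begin{equation}\label{crude}
\tilde\sigma_n^2\le a^2\kappa\sigma^2\le2a^2b_2q,\qquad
\max_k|g_1(x_k)|\le an^{-1/2}(x_N-x_1)\le aC\rho .
\end{equation}
The first bound keeps $q$ away from zero. By assumption $q\rho\to0$, hence $\rho\to0$.

Write $\mu_i=\E H_i=(i-1)(n-1)/(N-2)$. Hoeffding's inequality for sampling without replacement \cite[Theorem 1 and Section 6]{Ho} states that, for $y\ge0$, each of $\PP\{H_i\ge\mu_i+y\}$ and $\PP\{H_i\le\mu_i-y\}$ is at most $e^{-2y^2/(n-1)}$. The variance of an indicator is bounded both by the probability of the event and by that of its complement. Thus, for every real $r$ and $n\ge2$,
\begin{equation*}
\sum_{i=1}^{N-1}\bigl(\Var\I\{H_i\ge r\}\bigr)^{1/2}
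\le\sum_{i=1}^{N-1}e^{-(\mu_i-r)^2/(n-1)}
\le1+(N-2)\sqrt{\frac{\pi}{n-1}}\le\frac{4N}{\sqrt n}.
\end{equation*}
In the second step, the sum of a nonnegative unimodal function of $i$ was bounded by its maximum plus its integral over $\mathbb R$. Since $c_{H_i+1}=a\,\I\{H_i\ge s\}-a\,\I\{H_i\ge t\}$, we conclude that $\sum_iv_i\le8aN/\sqrt n$. Now Lemma \ref{l:2} and \eqref{smooth} give
\begin{equation*}
(\E R_1^2)^{1/2}\le\sum_{i=1}^{N-1}v_i\Delta_i\le CN^{-\delta}\sum_{i=1}^{N-1}v_i\le8aC\rho\to0 .
\end{equation*}
So \eqref{equiv} holds as before, and in particular $\tau\sigma_1$ stays away from zero. By the second bound in \eqref{crude}, for each $\varepsilon>0$ the indicator in \eqref{lind} is eventually zero. The Erd\H{o}s--R\'enyi theorem and Slutsky's lemma again complete the proof.
\end{proof}

For completeness, we recall H\'ajek's derivation \cite{Ha} of the Erd\H{o}s--R\'enyi theorem from Lindeberg's theorem for independent summands. Let $\nu$ be binomial with parameters $N$ and $p$, independent of the permutation. The indicators $\xi_k=\I\{k\in\{I_1,\dots,I_\nu\}\}$ are then independent with mean $p$. Since $\sum_kg_1(x_k)=0$,
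\begin{equation*}
W:=\sum_{i=1}^{\nu}g_1(X_i)=\sum_{k=1}^Ng_1(x_k)(\xi_k-p),\qquad \Var W=\tau^2\sigma_1^2 .
\end{equation*}
As $|\xi_k-p|\le1$, the Lindeberg ratio of the last sum is at most the expression in \eqref{lind}, so $W/(\tau\sigma_1)$ is asymptotically standard normal. Given $\nu$, the difference $W-U_1$ is, up to sign, a sum of $g_1$ over $|\nu-n|$ draws without replacement. By \eqref{elem}, $\E(W-U_1)^2\le\sigma_1^2\E|\nu-n|\le\sigma_1^2\tau$. This is $o(\tau^2\sigma_1^2)$ because $\tau^2\ge n_*/2$, and so $U_1/(\tau\sigma_1)$ has the same limit law.

\end{document}
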